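# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR PERTURBED NEWTON-LIKE METHODS ON BANACH SPACES WITH A CONVERGENCE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Argyros's convergence theorem for perturbed Newton-like methods, in corrected form. Each Newton-like correction is a series, which we compare term by term with the telescoping series formed by an orbit of the majorant. No generalized Banach lemma is needed, and one induction both constructs the iterates and bounds them. The printed statement has to be corrected in the form of the perturbed step, in one sign, and in the conditions on the majorant of the nondifferentiable term. We justify these changes by examples. Under the corrected hypotheses we obtain all the conclusions, including uniqueness when perturbations are present.

**A.M.S. Subject Classification Codes.** 65J15, 47J25, 47H07.

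**Key Words and Phrases.** Convergence structure, perturbed Newton-like method, nondifferentiable operator, majorant.

## I. INTRODUCTION

Let $F$ and $Q$ map part of a Banach space $X$ into $X$, with $F$ continuously differentiable and $Q$ only continuous. To solve

$$F(x)+Q(x)=0, \tag{1}$$

Argyros [2] proposed the iteration

$$x_{n+1}=x_n+A(x_n)^*[-F(x_n)-Q(x_n)]-z_n,\qquad x_0=0. \tag{2}$$

Here $A(x)$ approximates $F'(x)$, the star denotes inversion by a Neumann series, and the $z_n$ are perturbations. The sequence actually constructed in his proof is

$$x_{n+1}=x_n+A(x_n)^*[-F(x_n)-Q(x_n)-A(x_n)z_n],\qquad x_0=0. \tag{3}$$

We work with (3). Under our hypotheses it agrees with (2) whenever the $A(x_n)$ are injective.

The setting is due to Meyer [8], and it covers both Kantorovich-type and monotone convergence. Theorem 1 of [2] extends Meyer's theorem to (1), and further variants appear in [1], [3], [4]. The proof in [2] imports a generalized Banach lemma, treats the first step separately, and runs three inductions. For uniqueness and two of the estimates it refers to earlier papers, and its uniqueness estimate is stated only for the unperturbed method.

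Our proof uses only the comparison test for series and the fundamental theorem of calculus. Let $\Phi$ be the majorant and $d_n$ the bound for $x_n$. The $k$-th term of the series in (3) is bounded by $\Phi^{k+1}(d_n)-\Phi^k(d_n)$. These bounds telescope, which shows at once that the step exists and that it stays in the required region.

The sequence $d_n$ and the residual estimate come from [2], which follows [8]. The comparison with an orbit was used for positive polynomial systems in $\mathbb R^m$ by Esparza, Kiefer and Luttenberger [5, Lemma 4.4]. We carry it over to convergence structures, where it replaces the Banach lemma. Proving uniqueness by successive approximations is Kantorovich's method [6] (see also [7]), and is the route indicated in [2]. Majorants for the increments of $Q$ go back to [9].

Theorem 1 of [2] is false if read literally. Remark 1 lists our changes to it, and Section V contains the counterexamples.

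## II. PRELIMINARIES

**Definition 1.** A *Banach space with a convergence structure* is a triple $(X,V,E)$ with the following properties, where $x\preceq q$ stands for $(x,q)\in E$.

(C₁) $X$ is a real Banach space.

(C₂) $V$ is a real Banach space ordered by a closed convex cone $C$, on which its norm is monotone.

(C₃) $E\subseteq X\times V$ is a closed convex cone, and $\{0\}\times C\subseteq E\subseteq X\times C$.

(C₄) For each $x$ in $D=\{x: x\preceq q\text{ for some }q\}$ there is a least $q$ with $x\preceq q$, denoted by $|x|$.

(C₅) $\|x\|\le\big\||x|\big\|$ for $x\in D$.

We put $U(a)=\{x:x\preceq a\}$ and order $X\times V$ by the cone $E$.

By (C₃), relations $x\preceq q$ may be added, multiplied by nonnegative numbers and passed to limits, and hence integrated. Their right sides may be enlarged. Also $x\preceq q$ implies $q\ge0$ and $\|x\|\le\|q\|$, and $|tx|=t|x|$ for $t\ge0$. We do not assume that $x\preceq q$ implies $-x\preceq q$. When it does, we call $E$ *symmetric*.

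**Definition 2.** Let $\mathcal L(X)$ denote the bounded linear operators on $X$, and $\mathcal L_+(V)$ those on $V$ that preserve $C$. We write $P\le P'$ if $P'-P\in\mathcal L_+(V)$. A $C^1$ map $L$ is *order convex* on $[0,a]$ if $L'(p)\le L'(q)$ for $0\le p\le q\le a$.

**Definition 3.** For $H\in\mathcal L(X)$, the set $B(H)$ consists of the $P\in\mathcal L_+(V)$ such that $x\preceq q$ implies $Hx\preceq Pq$. We put $H^*y=\sum_{k\ge0}(I-H)^ky$ when this series converges.

**Lemma 1 (comparison test).** *If $y_k\preceq t_{k+1}-t_k$ for $k\ge0$ and $t_k\to t$, then $\sum y_k$ converges and $\sum_{k\ge j}y_k\preceq t-t_j$ for every $j$.*

**Proof.** Addition gives $\sum_{k=j}^{m-1}y_k\preceq t_m-t_j$. So the partial sums are Cauchy, and we may let $m\to\infty$. ∎

## III. CONVERGENCE ANALYSIS

For the operators of the theorem below, write

$$G=F+Q,\qquad \Phi_0=L+K+M,\qquad \Phi=\Phi_0+M_1,$$

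$$w_n=A(x_n)z_n,\qquad r_n=-G(x_n)-w_n .$$

Then (3) reads $x_{n+1}=x_n+A(x_n)^*r_n$. As in [2], put $a_n=\Phi^n(a)$, $b_n=\Phi^n(0)$, $c_n=|x_{n+1}-x_n|$ and

$$d_0=0,\qquad d_{n+1}=\Phi(d_n)+L'(|x_n|)c_n. \tag{4}$$

**Theorem 1.** *Let $(X,V,E)$ be a Banach space with a convergence structure, let $\Omega\subseteq X$, and let $V_1\subseteq V$ be open. Let $F\in C^1(\Omega,X)$, $Q\in C(\Omega,X)$, $A:\Omega\to\mathcal L(X)$, $L,L_1\in C^1(V_1,V)$, $M\in C(V_1,V)$, $K,M_1\in\mathcal L_+(V)$, $a\in C$ and $z_n\in X$. Assume the following, where $x,y\in U(a)$ are arbitrary subject to $|x|+|y|\le a$.*

(C₆) *$U(a)\subseteq\Omega$ and $[0,a]\subseteq V_1$.*

(C₇) *$L$ is order convex on $[0,a]$, and $K+L'(|x|+|y|)-L'(|x|)\in B(A(x)-F'(x+y))$.*

(C₈) *$L_1'(|x|)-L_1'(0)\in B(A(0)-A(x))$.*

(C₉) *$L_1'\le L'$ on $[0,a]$.*

(C₁₀) *$Q(x)-Q(x+y)\preceq M(|x|+|y|)-M(|x|)$. The increment $M(p+h)-M(p)$ is nondecreasing in $p$ and in $h$ on the set $p,h\ge0$, $p+h\le a$.*

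(C₁₁) *$w_{n-1}-w_n\preceq M_1(d_n-d_{n-1})$ for each $n\ge1$ at which these terms are defined, and $w_n\to0$ if all are defined.*

(C₁₂) *$L_1'(0)\in B(I-A(0))$ and $r_0\preceq\Phi(0)$.*

(C₁₃) *$\Phi(a)\le a$.*

(C₁₄) *$\Psi^na\to0$, where $\Psi=L'(a)+K+M_1+N$ for some $N\in\mathcal L_+(V)$ with $M(q)-M(p)\le N(q-p)$ whenever $0\le p\le q\le a$. (For $M\in\mathcal L_+(V)$ one may take $N=M$.)*

*Then:*

(i) *The sequence $b_n$ converges to the smallest fixed point $b$ of $\Phi$ in $[0,a]$. The pairs $(x_n,d_n)$ given by (3) and (4) are well defined, lie in $E$, and increase.*

(ii) *The sequence $x_n$ converges to a solution $x^*\in U(b)$ of (1), and (1) has no other solution in $U(a)$.*

(iii) *For all $n\ge0$,*

$$b_n\le d_n\le b\le a_n,\qquad |x_{n+1}-x_n|\le d_{n+1}-d_n,\qquad |x^*-x_n|\le b-d_n\le a_n-b_n .$$

**Proof.** *Step 1: the basic inequalities.* Adding the bounds in (C₈) and (C₁₂), and using (C₉), gives

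$$L'(|x|)\in B(I-A(x))\qquad(x\in U(a)). \tag{5}$$

In particular $0\le L'(0)\le L'(p)\le L'(a)$ for $p\in[0,a]$. Since $L(p+h)-L(p)=\int_0^1L'(p+th)h\,dt$, the increments of $L$, and hence of $\Phi_0$, are nondecreasing in $p$ and $h$. The increments of $M$ are nonnegative, by comparison with $h=0$. So the same formula gives

$$0\le L'(s)(q-p)\le\Phi_0(q)-\Phi_0(p)\le\Phi(q)-\Phi(p)\le\Psi(q-p) \tag{6}$$

for $0\le s\le p\le q\le a$.

Now let $x\preceq p$, $y\preceq h$ and $p+h\le a$. By (C₇),

$$
\begin{aligned}
F(x)+A(x)y-F(x+y)&=\int_0^1[A(x)-F'(x+ty)]y\,dt\\
&\preceq K|y|+L(|x|+|y|)-L(|x|)-L'(|x|)|y|.
\end{aligned}
$$

Add the bound for $Q$ in (C₁₀), and enlarge the resulting increment of $\Phi_0$. This gives

$$G(x)+A(x)y-G(x+y)\preceq\Phi_0(p+h)-\Phi_0(p)-L'(|x|)|y|. \tag{7}$$

*Step 2: the point $b$.* By (6), $\Phi$ is monotone, and $0\le\Phi(0)\le\Phi(a)\le a$. So the intervals $[b_n,a_n]$ are nested. By (6) again, $a_n-b_n\le\Psi^na\to0$. Since the norm is monotone, $b_n$ converges to a point $b$ lying in all these intervals, and $\Phi(b)=b$ by continuity. Any fixed point in $[0,a]$ dominates every $b_n$, and hence $b$.

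*Step 3: the iteration.* We prove by induction that $x_n$ and $d_n$ are defined and satisfy

$$x_n\preceq d_n,\qquad b_n\le d_n\le b,\qquad r_n\preceq\Phi(d_n)-d_n. \tag{8}$$

For $n=0$ this follows from (C₁₂). Assume (8), and put

$$H=I-A(x_n),\qquad P=L'(|x_n|),\qquad t_k=\Phi^k(d_n).$$

Since $r_n\preceq t_1-t_0$, we have $t_0\le t_1$, so $t_k$ increases. Since $b_k\le t_k\le b$, it tends to $b$. By (5) and (6), $P\in B(H)$ and $P(t_{k+1}-t_k)\le t_{k+2}-t_{k+1}$. Therefore

$$H^kr_n\preceq t_{k+1}-t_k\qquad(k\ge0).$$

By Lemma 1, the correction $\delta=\sum_kH^kr_n=x_{n+1}-x_n$ exists, and $c_n\le b-d_n$. Now (4) and (6) give

$$b_{n+1}\le\Phi(d_n)\le d_{n+1}\le\Phi(d_n)+P(b-d_n)\le\Phi(b)=b.$$

Moreover,

$$x_{n+1}-x_n=r_n+H\delta\preceq\Phi(d_n)-d_n+Pc_n=d_{n+1}-d_n, \tag{9}$$

so $x_{n+1}\preceq d_{n+1}$. Finally $A(x_n)\delta=r_n$, so (7) and (C₁₁) yield

$$
\begin{aligned}
r_{n+1}&=[G(x_n)+A(x_n)\delta-G(x_{n+1})]+[w_n-w_{n+1}]\\
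&\preceq\Phi(d_{n+1})-\Phi(d_n)-Pc_n=\Phi(d_{n+1})-d_{n+1}.
\end{aligned}
$$

This completes the induction, and (i) follows from (8) and (9).

*Step 4: the limit.* By (8), $d_n\to b$. Lemma 1 applied to (9) shows that $x_n$ tends to some $x^*$ with $x^*-x_n\preceq b-d_n$. In particular $x^*\in U(b)$, and (iii) holds. Since $r_n\preceq b-d_n\to0$ and $w_n\to0$, continuity gives $G(x^*)=0$.

*Step 5: uniqueness.* Put $T(x)=x-G(x)$. Adding $(I-A(x))y\preceq L'(|x|)|y|$ to (7) gives

$$T(x+y)-T(x)\preceq\Phi_0(p+h)-\Phi_0(p). \tag{10}$$

By Lemma 1 and (C₁₁), $w_n\preceq M_1(b-d_n)$. Hence $T(0)=r_0+w_0\preceq\Phi_0(0)+M_1a$.

Let $u_n=T^n(0)$, $h_0=a$ and $h_{n+1}=\Phi_0(a)-\Phi_0(a-h_n)$. We claim that, for every solution $y^*\in U(a)$,

$$u_n\preceq a-h_n,\qquad y^*-u_n\preceq h_n.$$

This is clear for $n=0$. If it holds for $n$, then $h_n\in[0,a]$ and $u_n\in U(a)$. Two applications of (10) give

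$$u_{n+1}=T(0)+[T(u_n)-T(0)]\preceq\Phi_0(a-h_n)+M_1a=\Phi(a)-h_{n+1}\le a-h_{n+1},$$

$$y^*-u_{n+1}=T(y^*)-T(u_n)\preceq h_{n+1}.$$

This proves the claim. By (6), $h_n\le\Psi^na\to0$. Thus every solution in $U(a)$ equals $\lim u_n$. ∎

The next statement connects the theorem with the formulation in [2].

**Proposition.**

(i) *Under the hypotheses of Theorem 1, the steps (2) and (3) from $x_n$ coincide if $z_n$ lies in the linear span of $U(a)$, or if $A(x_n)$ is injective.*

(ii) *The requirement $w_n\to0$ follows from the other hypotheses if $z_n\in D$ and $|z_n|\to0$, or if $z_n\to0$ and $D$ spans $X$.*

**Proof.** (i) With $H=I-A(x_n)$ we have $\sum_{k<m}H^kw_n=z_n-H^mz_n$. Also $H^mz\preceq\Psi^ma\to0$ for $z\in U(a)$. So $A(x_n)^*w_n=z_n$ in the first case.

For the second case put $\Gamma(q)=\Phi_0(q)+M_1b$. Then $\Gamma\ge\Phi$ on $[0,b]$, $\Gamma(b)=b$, and $-G(x_n)=r_n+w_n\preceq\Gamma(d_n)-d_n$. The comparison in Step 3, with $t_k=\Gamma^k(d_n)$, shows that the series in (2) converges. Both corrections solve $A(x_n)\delta=r_n$, so they are equal.

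(ii) Steps 1–3 do not use $w_n\to0$. By (5), $(I-A(x_n))v\preceq L'(a)|v|$ for $v\in D$. In the first case take $v=z_n$. In the second, the uniform boundedness principle gives $\sup_n\|A(x_n)\|<\infty$. ∎

**Remark 1.** Theorem 1 differs from the printed statement in [2] as follows.

(a) It concerns (3), as does the proof in [2]. Without a condition such as those in Proposition (i), iteration (2) can diverge (Example 2).

(b) The printed (C₁₁) bounds $w_n-w_{n-1}$, whereas the residual contains $w_{n-1}-w_n$. With the printed sign the theorem is false (Example 3). We also write $|x^*-x_n|$, because $|x_n-x^*|$ need not be defined. Neither change has any effect when $E$ is symmetric.

(c) The printed (C₁₀) requires $M(v_1)-M(v_2)\le M(v_3)-M(v_4)$ whenever $v_1\le v_3$ and $v_2\le v_4$. Taking first $v_1=v_3$ and then $v_2=v_4$ shows that $M$ is constant on $[0,a]$, so that $Q$ is constant on $U(a)$. Our condition is weaker, and it admits nonconstant $Q$.

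(d) The printed (C₁₄) has $M$ in place of $N$, and the proof in [2] handles $M$ as a linear operator. The printed condition implies ours if $M\in\mathcal L_+(V)$ (take $N=M$) or if $M\ge0$ is constant (take $N=0$). For general nonlinear $M$ it is insufficient (Example 4).

(e) We make two tacit conventions explicit. The infimum defining $|x|$ is attained. The assumption that $z_n$ is a null sequence is used in the form $w_n\to0$; compare Proposition (ii) and [2, Remark 1(i)].

(f) We do not need order convexity of $L_1$. The bound $a_n-b_n$ in (iii) holds without the restriction $M_1=0$, $z_n=0$ made in [2].

**Remark 2.** In the proof of Theorem 1, (C₁₄) serves only for the convergence of $b_n$ and for uniqueness. All other conclusions therefore hold under (C₆)–(C₁₃) whenever $b_n$ converges. This is automatic for $V=\mathbb R^m$ with the usual order, also for nonlinear $M$.

## IV. THE MONOTONE CASE

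Take $X=V$ and $E=\{(x,q):0\le x\le q\}$. Then $|x|=x$ on $D=C$, $U(a)=[0,a]$, and each $P\in\mathcal L_+(V)$ belongs to $B(P)$. Since our proof never reverses a sign, it yields the following known monotone result (compare [8]).

**Corollary.** *Let $a\in C$, and let $F$ be a $V$-valued $C^1$ map on a neighborhood of $[0,a]$. Suppose that $F'(q)\le F'(p)\le I$ for $0\le p\le q\le a$, that $F(0)\le0\le F(a)$, and that $(I-F'(a))^na\to0$. Then the iterates $x_{n+1}=x_n+F'(x_n)^*[-F(x_n)]$, $x_0=0$, increase and converge to the only zero of $F$ in $[0,a]$.*

**Proof.** Apply Theorem 1 with $A=F'$ and $L=L_1=I-F$, taking $Q$, $K$, $M$, $M_1$, $N$ and all $z_n$ to be zero. ∎

## V. APPLICATIONS AND COUNTEREXAMPLES

In each example $A=F'$ and $L_1=L$. Any of $Q$, $K$, $M$, $M_1$, $z_n$ that is not mentioned is zero.

**Example 1 (the Kantorovich case).** Let $V=\mathbb R$ and $|x|=\|x\|$. Suppose that $F'(0)=I$, and that $F'$ and $Q$ have Lipschitz constants $\ell>0$ and $\alpha<1$ on $\Omega$. Put $\eta=\|G(0)\|$, $L(q)=\eta+\ell q^2/2$ and $M(q)=\alpha q$. Assume $2\ell\eta\le(1-\alpha)^2$, let $a$ be the smaller fixed point of $\Phi$, and assume $U(a)\subseteq\Omega$. Then (C₆)–(C₁₃) hold, and

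$$\Psi=1-\sqrt{(1-\alpha)^2-2\ell\eta}.$$

Theorem 1 applies when $2\ell\eta<(1-\alpha)^2$. In the case of equality, Remark 2 still gives convergence and the estimates.

**Example 2 (the form of the step).** Let $X=V=\mathbb R^2$, with the maximum norm and with componentwise order and absolute value. Take

$$F(s,t)=(s,0),\qquad L(s,t)=(0,t),\qquad a=(1,0),\qquad z_n=\Big(0,\frac1{n+1}\Big).$$

Then $w_n=0$ and $L(a)=L'(a)a=0$, and all the printed hypotheses hold. But (2) gives $x_n=-(z_0+\dots+z_{n-1})$, which diverges.

**Example 3 (the sign in (C₁₁)).** Let $X=V=\mathbb R$, and let $x\preceq q$ mean $q\ge\max(x,-2x)$. Take

$$F(x)=x,\qquad L\equiv1,\qquad M_1=\tfrac12,\qquad a=2,\qquad z_n=-2^{-n}.$$

Both (2) and (3) give $x_{n+1}=2^{-n}$, and $d_n=2-2^{1-n}$. Since $w_n-w_{n-1}=2^{-n}=M_1(d_n-d_{n-1})$, all the printed hypotheses hold. But $|x_2-x_1|=1>\frac12=d_2-d_1$, contrary to the printed conclusion.

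**Example 4 (nonlinear $M$ in (C₁₄)).** Let $X=V=\mathbb R$ with the usual absolute value. Take

$$F(x)=x-\tfrac3{16},\qquad Q(x)=-x^2,\qquad L\equiv\tfrac3{16},\qquad M(q)=q^2,\qquad a=\tfrac34.$$

Our conditions (C₆)–(C₁₃) hold. So does the printed (C₁₄), because the iterates $M^n(a)$ tend to $0$. Yet both $\frac14$ and $\frac34$ solve (1) in $U(a)$.

## CONCLUSION

With the corrections listed in Remark 1, the main theorem of [2] follows from the inequalities (5)–(7) and the comparison test. The orbit of the majorant controls each Neumann series, so no inversion lemma is required. The argument also shows that (C₁₄) is needed only for uniqueness and for the convergence of that orbit.

## REFERENCES

[1] Anastassiou, G.A. and Argyros, I.K. Convergence for iterative methods on Banach spaces of a convergence structure with applications to fractional calculus, SeMA Journal (2015).

[2] Argyros, I.K. Perturbed Newton-like methods and nondifferentiable operator equations on Banach spaces with a convergence structure, Southwest J. Pure Appl. Math. 1 (1995), 1–12.

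[3] Argyros, I.K. Newton methods on Banach spaces with a convergence structure and applications, Comput. Math. Appl. 40 (2000), 37–48.

[4] Argyros, I.K. Solving equations using Newton's method under weak conditions on Banach spaces with a convergence structure, Rev. Anal. Numér. Théor. Approx. 37 (2008), 17–26.

[5] Esparza, J., Kiefer, S. and Luttenberger, M. Computing the least fixed point of positive polynomial systems, SIAM J. Comput. 39 (2010), 2282–2335; arXiv:1001.0340.

[6] Kantorovich, L.V. and Akilov, G.P. Functional Analysis, 2nd ed., Pergamon Press, Oxford, 1982.

[7] Korots, Y.V. and Zabreiko, P.P. The majorization fixed point principle and application to nonlinear integral equations, arXiv:1101.3671 (2011).

[8] Meyer, P.W. A unifying theorem for Newton's method, Numer. Funct. Anal. Optimiz. 13 (1992), 463–473.

[9] Zabrejko, P.P. and Nguen, D.F. The majorant method in the theory of Newton-Kantorovich approximations and the Pták error estimates, Numer. Funct. Anal. Optimiz. 9 (1987), 671–684.
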